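# Local clustering of sparse block models using arbitrary low-information annotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node annotations can be attached to a graph as factor nodes and passed to any message-passing algorithm. We ask how much such an algorithm can gain from finite-valued annotations that carry a small amount $\beta$ of information per node but are otherwise arbitrary. They may be written with full knowledge of the graph and of the planted groups. The depth of the algorithm is arbitrary, but does not grow with the graph size. For every sparse stochastic block model with finitely many groups and positive connection rates, we prove that the best attainable accuracy tends, as $\beta\to0$, to that of belief propagation with a vanishing fraction of randomly revealed labels. Suppose further that the groups have equal average degrees and that no other annotations are present. Below the Kesten–Stigum threshold, the mean squared error then improves by at most $\beta^{1-o(1)}$ at every depth. Above it, the least depth giving a small constant improvement is $(1+o(1))\log(1/\beta)/\log\Lambda$, where $\Lambda$ is the Kesten–Stigum ratio.

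## I. Introduction

Many networks come with discrete information about their nodes, which one would like to use when inferring a module structure. Bayesian methods place these annotations in a prior [1,2]. Kawamoto [3] proposed *scotch-taping*, in which each annotation label becomes a factor node, so that any graph algorithm can use it. That work treats $o(N)$ such hyperedges as a perturbation of an $N$-node graph and analyzes spectral clustering by the replica method. It also proposes a neural network on the scotch-taped graph, for which the effect of annotations is examined only empirically.

The rigorous theory of local algorithms for the stochastic block model (SBM) typically assumes that annotations are independent given the groups. Belief propagation (BP) [4] is then the best local algorithm, because it computes the posterior on a tree. Kanade, Mossel, and Schramm [5] asked what a vanishing fraction of random labels can achieve, and observed that it allows local recovery above the Kesten–Stigum (KS) threshold. Below this threshold, weak independent signals are not amplified [6,7]. For two symmetric groups with independent side information, BP is even globally optimal [8,9]. The role of depth has also been studied for independent features [10].

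Independence is lost when the annotator has seen the graph, or when factor nodes relay messages. Information-theoretic bounds do not fill this gap, because a graph can contain more information than BP extracts. This is proved below the KS threshold for sufficiently many groups [11,12]. It is also predicted with side information [13] and above the threshold [14]. In such regimes, a few well-placed annotations might conceivably start a cascade that carries a deep network past BP.

In this study, we prove that this cannot happen at any depth that is fixed as $N\to\infty$. In a sparse SBM with positive connection rates, finite-valued annotations of vanishing information rate are worth no more than a vanishing fraction of random labels. The main step shows that the posterior obeys the BP equation even for arbitrary annotations, up to an error controlled by their information rate and independent of the depth.

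Several ingredients are adapted from earlier work. The counting argument is that of Bowen [15] and Bordenave and Caputo [16]; see Ref. [17] for a related decomposition into relative entropies. Bounding correlations by revealing labels is the pinning idea [18], and our moment estimate follows the tree-graph bound [19].

## II. Local algorithms on a graph with annotated nodes

Each of $N$ nodes independently receives a group $\sigma_i\in\{1,\dots,K\}$ with law $\pi$. Nodes $i$ and $j$ are joined independently with probability $c_{\sigma_i\sigma_j}/N$, where $\mathsf c=(c_{aa'})$ is symmetric. Throughout, all $\pi_a$ and $c_{aa'}$ are positive and independent of $N$. We write $c_a=\sum_{a'}c_{aa'}\pi_{a'}$ and $c=\sum_a\pi_ac_a$.

Each node has an *ordinary annotation* $y_i$, drawn independently from a law $\omega(\cdot|\sigma_i)$ on a finite set. A constant $y$ represents the absence of such annotations. We call $(G,\sigma,y)$ an *instance*.

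An *extra annotation* is a random vector $x\in\mathcal X^N$, where $\mathcal X$ is any finite set independent of $N$. Its joint law with the instance is arbitrary. Its *rate* is
$$
\limsup_{N\to\infty}\frac1N I(x;G,\sigma\,|\,y).\tag{1}
$$

A *rule of depth* $T$ computes its output at $i$ from the isomorphism class of the ball of radius $T$ around $i$, marked with $(x,y)$. Let $\mathcal A_T$ be the largest fraction of nodes correctly classified by such a rule. Let
$$
\mathcal E_T=\min_f\frac1N\sum_i|\delta_{\sigma_i}-f_i|^2
$$
be the least mean squared error of a rule whose outputs $f_i$ are probability vectors. Both optimizations are performed after the instance and $x$ are drawn. They therefore cover training on the true labels.

This class includes neural networks on a scotch-taped graph. Let $\mathsf H$ be the incidence matrix of $R$ external hyperedges, with boundedly many at each physical node. In each of $T$ layers, every external factor node performs an arbitrary computation and broadcasts one symbol from a finite set $\mathcal M$ to its members. Physical nodes perform arbitrary permutation-invariant updates. Take $x_i$ to be the multiset of symbol sequences received by $i$. The output is then a rule of depth $T$, and
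$$
I(x;G,\sigma|y)\le I(\mathsf H;G,\sigma|y)+RT\log|\mathcal M| .
$$
For $R=o(N)$, the rate is at most that of $\mathsf H$.

Our question is *how much extra annotations of small rate can improve inference when the depth is unrestricted*. We state the answer in Sec. III. We derive a message-passing equation for arbitrary annotations in Sec. IV and analyze it in Sec. V. Section VI discusses the scope of the results. Longer derivations are in the appendices.

## III. Value of low-information annotations

The instance converges locally to a Galton–Watson tree [20]. Its root $o$ has a group with law $\pi$. A node in group $a$ has a Poisson$(c_{aa'}\pi_{a'})$ number of children in group $a'$, and an annotation drawn from $\omega(\cdot|a)$. Empirical averages of local functions that are bounded by a multiple of one plus the root degree converge in probability to their expectations on this tree.

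Put $w_u(a)=\omega(y_u|a)e^{-c_a}$. The BP equation is
$$
\ell_{u\to v}(a)\propto w_u(a)\prod_{j\sim u,\ j\ne v}g_{j\to u}(a),\qquad
g_{j\to u}(a)=\sum_{a'}c_{aa'}\pi_{a'}\ell_{j\to u}(a').\tag{2}
$$
The iterates starting from $\ell\equiv1$ are likelihoods of finite subtrees. After normalization, they converge by the martingale theorem. Their limit gives the posterior $\mu_o$ of $\sigma_o$ given the whole annotated tree. We define
$$
\mathcal A_{\rm BP}=\mathbb E\max_a\mu_o(a),\qquad \mathcal E_{\rm BP}=1-\mathbb E|\mu_o|^2 .
$$
We write $\mathcal A_{\rm BP}(\eta)$ for the accuracy when, in addition, each label is revealed independently with probability $\eta$.

**Theorem 1.** *Consider any model of Sec. II. Let $\mathcal A(\beta)$ be the supremum of $\limsup_N\mathbb E\mathcal A_T$ over all fixed depths $T$ and all extra annotations of rate at most $\beta$. Then*
$$
\lim_{\beta\downarrow0}\mathcal A(\beta)=\lim_{\eta\downarrow0}\mathcal A_{\rm BP}(\eta).\tag{3}
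$$

The supremum over the depth is taken *before* $\beta\to0$. The theorem holds on both sides of the KS threshold, and it assumes neither uniqueness nor stability of the BP fixed point.

Theorem 1 follows from a quantitative bound. Let $\mathrm{Cov}_{ov}$ be the covariance matrix of $\delta_{\sigma_o}$ and $\delta_{\sigma_v}$ given the annotated tree. Using the Frobenius norm, define
$$
\chi_n=\mathbb E\sum_{v:\ \mathrm{dist}(o,v)=n}|\mathrm{Cov}_{ov}|^2,\qquad
\Lambda=\limsup_{n\to\infty}\chi_n^{1/n}.\tag{4}
$$
We measure the gain over BP by
$$
\mathcal Q_T=\max\{\mathcal E_{\rm BP}-\mathcal E_T,\ (\mathcal A_T-\mathcal A_{\rm BP})_+^2\}\in[0,1].
$$

**Theorem 2.** *Consider any model of Sec. II. Fix $0<\epsilon<1$ and $\Theta\ge1$ with $\Theta>\Lambda$. There is a constant $C$, depending only on the model, $\epsilon$, and $\Theta$, such that every fixed depth $T$ and every extra annotation of rate at most $\beta$ satisfy*
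$$
\limsup_{N\to\infty}\mathbb E\mathcal Q_T\le C\beta^{1-\epsilon}\,\Theta^T .\tag{5}
$$

**Corollary 3.** *Suppose also that $c_a=c$ for all $a$ and that there are no ordinary annotations. Let $\lambda$ be the largest modulus of a nontrivial eigenvalue of $P=(c_{aa'}\pi_{a'}/c)$. Then $\Lambda=c\lambda^2$, and the following hold.*

*(a) If $\Lambda<1$, the left-hand side of Eq. (5) is at most $C\beta^{1-\epsilon}$ for all $T$.*

*(b) If $\Lambda>1$ and $q>0$ is fixed and sufficiently small, the least depth at which some annotation of rate at most $\beta$ attains $\limsup_N\mathbb E\mathcal Q_T\ge q$ is $(1+o(1))\log(1/\beta)/\log\Lambda$ as $\beta\to0$.*

We deduce Theorem 2 from a large-deviation estimate.

**Proposition 4.** *For $\epsilon$ and $\Theta$ as in Theorem 2, there is $b_*>0$ with the following property. For every $0<b\le b_*$, $T$, and $\mathcal X$, there are sets $\mathcal T_N$ of instances with $\mathbb P(\mathcal T_N)\to1$ such that, for large $N$, every possible $y$, and every deterministic $x$,*
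$$
\mathbb P\big(\mathcal T_N\cap\{\mathcal Q_T>b^{1-\epsilon}\Theta^T\}\,\big|\,y\big)\le e^{-bN}.\tag{6}
$$

Below, $C$ denotes constants that depend only on the model, $\epsilon$, and $\Theta$. For $f\in\mathbb R^K$, $\|f\|$ is the Euclidean distance from $f$ to the constant vectors. It is equivalent to $\operatorname{osc}f=\max f-\min f$. Stochastic matrices act on $\mathbb R^K$ modulo constants, and their adjoints are taken in this quotient.

## IV. Message-passing equation for arbitrary annotations

### A. Transcripts and their cost

Fix positive integers $D$ and $\Delta$. Neighboring nodes exchange messages in rounds $t=-D+1,\dots,T$. If $u$ has degree at most $\Delta$, its message $Y^t_{u\to v}$ consists of

- its annotation $y_u$;
- the multiset of histories $(Y^s_{j\to u})_{s<t}$ over its neighbors $j\neq v$;
- its extra annotation $x_u$, if $t\ge1$.

Otherwise the message is blank. All message alphabets are finite, and rounds $t\le0$ do not involve $x$. The *transcript* $Z^t_{uv}$ lists the messages in both directions up to round $t$.

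Fix an instance and $x$. Let $\rho$ be the law of a uniform node $o$ whose neighbors $1,\dots,d$ are listed in random order. We denote its expectation by $\langle\cdot\rangle$ and put $\bar d=\langle d\rangle$. Let $\rho_e$ be the law of a uniform directed edge $(o,j)$, and write $\sigma_e=(\sigma_o,\sigma_j)$. This law is invariant under reversal of the edge. Define the labeled star and the *view* of $o$ by
$$
\mathbf s=(\sigma_o,y_o,d,\sigma_1,\dots,\sigma_d),\qquad V^t=(x_o,y_o,Z^t_{o1},\dots,Z^t_{od}).
$$
The view determines the outgoing messages of round $t+1$. On the limiting tree, $\mathbf s$ has law
$$
P_\star(\mathbf s)=\frac{\pi_{\sigma_o}w_o(\sigma_o)}{d!}\prod_jc_{\sigma_o\sigma_j}\pi_{\sigma_j}.
$$
The *cost* is
$$
\mathcal C=-\langle\log P_\star(\mathbf s)\rangle-H(y_o)-H(\mathbf s,V^T|x_o,y_o)+\frac{\bar d}2H_e(Z^T|\sigma_e),\tag{7}
$$
where $H$ and $H_e$ are entropies under $\rho$ and $\rho_e$.

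We choose sets $\mathcal T_N$ of *typical* instances with $\mathbb P(\mathcal T_N)\to1$. A typical instance has positive probability and maximum degree at most $\log N$. Moreover, $\bar d$ and the laws of $(\sigma_o,y_o)$ and $(\sigma_e,Z^0)$ are uniformly within $o(1)$ of their limits. Finitely many further conditions, none involving $x$, are added in Sec. V A.

**Lemma 5.** *For fixed $b>0$ and large $N$, uniformly in $x$ and $y$,*
$$
\mathbb P(\mathcal T_N\cap\{\mathcal C>2b\}\,|\,y)\le e^{-bN}.
$$

The proof is in Appendix B. It remains to show, deterministically, that a small cost implies a small gain.

### B. Approximate BP equation

Different branches at a node need not be nearly independent, even when the cost is small. For example, one parity constraint on a large cluster couples the branches at many nodes. We therefore use likelihoods in which each message is conditioned on the past of its own edge.

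For $t\ge1$, let $\kappa_t(\cdot|Z^{t-1},a)$ be the law under $\rho_e$ of $Y^t_{j\to o}$, given $Z^{t-1}_{oj}$ and $\sigma_j=a$. For $t\le0$, use the corresponding law on the limiting tree. Kernels are chosen arbitrarily on conditions of probability zero. Set
$$
\ell^t_{j\to o}(a)=\prod_{s\le t}\kappa_s(Y^s_{j\to o}|Z^{s-1}_{oj},a),
$$
and obtain $g^t_{j\to o}$ from $\ell^t_{j\to o}$ as in Eq. (2). The BP update of these vectors is
$$
\hat g^t_{o\to p}(a')=\sum_ac_{a'a}\pi_aw_o(a)\prod_{j\ne p}g^t_{j\to o}(a).
$$

We use two reference laws.

- The star law $P^*$ draws $\mathbf s$ from $P_\star$ and $x_o$ from $\rho(\cdot|y_o)$. In each round, it draws the incoming messages independently from the kernels. It computes the outgoing messages from the view.
- The edge law $P^\dagger$ draws $\sigma_e=(a,a')$ with probability $\pi_ac_{aa'}\pi_{a'}/c$. In each round, it draws both messages independently from the kernels.

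Under $P^*$, the posterior of the star labels given $V^t$ is
$$
\mu^t(a,a_1,\dots,a_d)\propto\pi_aw_o(a)\prod_jc_{aa_j}\pi_{a_j}\ell^t_{j\to o}(a_j).\tag{8}
$$
We write $\mu^t_o$ for its marginal at $o$.

**Lemma 6.** *On typical instances,*
$$
\mathrm{KL}(\rho\|P^*)\le2\mathcal C+o(1),\qquad \bar d\,\mathrm{KL}(\rho_e\|P^\dagger)\le2\mathcal C+o(1).\tag{9}
$$
*Moreover, for $0\le t<T$ and $1\le L\le\Delta$,*
$$
\Big\langle\mathbf 1_{d\le L}\sum_p\|\log g^{t+1}_{o\to p}-\log\hat g^t_{o\to p}\|^2\Big\rangle\le CL\,(\mathcal C+o(1)).\tag{10}
$$

Equation (10) is our message-passing equation. Its error does not grow with $t$. The derivation is in Appendix C.

## V. Analysis of annotations using the message-passing equation

### A. Weights and good nodes

On the limiting tree, let $J_{u\to v}$ be the stochastic matrix with rows $J_{u\to v}(a',a)\propto c_{a'a}\pi_a\ell_{u\to v}(a)$. It is the linearization of BP along the edge. Appendix A proves the following.

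**Lemma 7.** *(a) For almost every $\eta\in(0,1)$, the model in which labels are additionally revealed with probability $\eta$ has $\Lambda<1$.*

*(b) There is $\tau_1<1$ such that $f\mapsto\log(\mathsf cAe^f)$ is $\tau_1$-Lipschitz for $\operatorname{osc}$, for every nonzero nonnegative diagonal matrix $A$.*

*(c) For $\theta>\max(\Lambda,\tau_1)$, the directed edges of the annotated tree carry positive definite operators satisfying*
$$
F_{j\to o}=\mathrm{Id}+\frac1\theta\sum_{p\ne j}J_{o\to p}^\top F_{o\to p}J_{o\to p},\qquad
B_{o\to p}=\mathrm{Id}+\frac1\theta J_{o\to p}\Big(\sum_{j\ne p}B_{j\to o}\Big)J_{o\to p}^\top .\tag{11}
$$
*The expected number of directed edges at the root on which either operator has norm above $L$ decays exponentially in $L$.*

Fix $\max(\Lambda,\tau_1)<\theta<\theta_1<\Theta$. For small $b$, put
$$
L=\log^2(1/b),\qquad \delta=L^{-5},\qquad k=\lceil\log^{1/3}(1/b)\rceil .
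$$
Replace $F_e$ or $B_e$ by $\mathrm{Id}$ whenever its norm exceeds $L$. Let $\bar F_e$ and $\bar B_e$ be the conditional expectations of these truncations given $Z^0_e$, computed on the tree. They lie between $\mathrm{Id}$ and $L\,\mathrm{Id}$. As functions of $Z^0_e$, they are also defined on the finite graph.

We also define an edge belief and a stochastic matrix:
$$
\nu_{op}(a,a')\propto\pi_a\ell^0_{o\to p}(a)\,c_{aa'}\,\pi_{a'}\ell^0_{p\to o}(a'),\qquad
\bar J_p(a',a)\propto c_{a'a}\pi_aw_o(a)\prod_{j\ne p}g^0_{j\to o}(a).
$$
The node $o$ is *good* if $d\le L$, if every $\nu_{op}$ is within total variation $b$ of the $(o,p)$ marginal of $\mu^0$, and if for all neighbors $j$ and $p$, respectively,
$$
\sum_{p\ne j}\bar J_p^\top\bar F_{o\to p}\bar J_p\preceq\theta\bar F_{j\to o},\qquad
\bar J_p\Big(\sum_{j\ne p}\bar B_{j\to o}\Big)\bar J_p^\top\preceq\theta\bar B_{o\to p}.\tag{12}
$$
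Goodness is determined by $V^0$ and does not involve $x$.

On the tree, $\ell^0$ is the likelihood of a truncated subtree. Let $\Delta\to\infty$ and then $D\to\infty$. By martingale convergence, all the quantities above converge in probability to their infinite-tree versions. In the limit the two beliefs agree. Unless a truncation occurs, Eq. (11) gives Eq. (12) with slack $\theta\,\mathrm{Id}$. Truncations and degrees above $L$ have probability at most $Ce^{-L/C}\ll b^2$.

We can therefore choose $D$, and then $\Delta\ge L$, so that typical instances also satisfy the following.

1. $\langle(1+d)\mathbf 1_{\text{not good}}\rangle\le b$.
2. For all but $bN$ nodes, the ball of radius $\max(T,2k)$ is a tree whose nodes have degree at most $\Delta$.
3. $\langle|\delta_{\sigma_o}-\mu^0_o|^2\rangle\ge\mathcal E_{\rm BP}-b$ and $\langle\max_a\mu_o^0(a)\rangle\le\mathcal A_{\rm BP}+b$.
4. The conclusion of Lemma 8 below holds.

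Condition 3 is available because, on the tree, $\mu^0_o$ is the posterior given part of the data.

**Lemma 8.** *There is $A_1$, depending only on $\mathsf c$, such that for fixed $k$ the following holds with probability tending to one. Let $X$ be any set of at most $A_1^{-k^2}N$ nodes whose balls of radius $2k$ are trees. Designate two incoming edges at each node of $X$. Then there is a set $\mathcal S$ of at least $|X|/2$ designated edges such that, for each $0\le i\le k$, every directed edge begins at most one non-backtracking walk of $i+1$ edges that ends in $\mathcal S$.*

The proof is in Appendix D.

Now fix a typical instance and $x$ with $\mathcal C\le2b$, and take $N$ large. Let $\nu_e$ be the marginal of the edge belief at the head of the directed edge $e$. The perturbation caused by $x$ is described by
$$
h^t_e=\log(g^t_e/g^0_e),\qquad u^t_e=\frac{e^{h^t_e}}{\nu_e(e^{h^t_e})}-1\qquad(t\ge0).
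$$
We set both to zero for $t<0$. Positivity of $\mathsf c$ gives $C^{-1}\le1+u^t_e\le C$. It also shows that $\|h_e^t\|$, $\|u_e^t\|$, and $\|u_e^t\|_\infty$ are comparable and bounded.

Let $\Phi_p(f)=\log(\bar J_pe^f)$. Then $\log(\hat g^t_{o\to p}/\hat g^0_{o\to p})=\Phi_p(\sum_{j\ne p}h^t_{j\to o})$. At a good node, $\|\log g^0_{o\to p}-\log\hat g^0_{o\to p}\|\le Cb$, by the Lipschitz map (C3) in Appendix C. Thus Eq. (10) gives
$$
\Big\langle\mathbf 1_{\rm good}\sum_p(\varepsilon^{t+1}_{o\to p})^2\Big\rangle\le CLb,\qquad
\varepsilon^{t+1}_{o\to p}=\Big\|h^{t+1}_{o\to p}-\Phi_p\Big(\sum_{j\ne p}h^t_{j\to o}\Big)\Big\|.\tag{13}
$$

We write $\|f\|_F^2=f^\top Ff$ and track
$$
q_t=\Big\langle\sum_j\|u^t_{j\to o}\|^2_{\bar F_{j\to o}}\Big\rangle .
$$
A node has a *collision* at time $t$ if two of its incoming edges satisfy $\|u^t_e\|>\delta$. Let $\xi_t$ be the fraction of such nodes. Clearly $\xi_t\le q_t/\delta^2$.

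### B. Propagation without collisions

We show that the perturbation evolves linearly except at collisions:
$$
q_{t+1}\le\theta_1q_t+CL^4(\xi_t+b).\tag{14}
$$

Write $u_j=u^t_{j\to o}$. For $i\ne j$, define
$$
\zeta_{ij}=\frac{\mu^0_o\big(\prod_l(1+u_l)\big)}{\mu^0_o\big(\prod_{l\ne i,j}(1+u_l)\big)}\in[C^{-1},C].
$$
Let $m_j(a,a')=c_{aa'}\pi_{a'}\ell^0_{j\to o}(a')/g^0_{j\to o}(a)$. This is a stochastic matrix whose rows have a common support. For fixed $a$ and $a'$, consider
$$
\frac{m_i(a,\sigma_i)\,m_j(a',\sigma_j)}{m_i(\sigma_o,\sigma_i)\,m_j(\sigma_o,\sigma_j)} .
$$
By Eq. (8), its $P^*$-expectation given $V^0$ is one. Its expectation given $V^t$ is $(1+u_i(a))(1+u_j(a'))/\zeta_{ij}$. Hence every bilinear form $S$ that annihilates constants and is determined by $V^0$ satisfies
$$
\mathbb E^*\big[S(u_i,u_j)/\zeta_{ij}\,\big|\,V^0\big]=0.\tag{15}
$$

Suppose that $o$ is good and has no collision. Put $\Sigma=\sum_j\|u_j\|$, so that $\Sigma\le C$. At most one $u_j$ has norm above $\delta$. Hence, over any subset of the neighbors,
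$$
\prod_j(1+u_j)=1+\sum_ju_j+O(L\delta\,\Sigma).
$$
Goodness gives $|\mu^0_o(u_j)|\le Cb\|u_j\|$, and $b\le\delta$. It follows that $\zeta_{ij}=1+O(L\delta)$.

Let $1+\hat u_p$ be the vector $\bar J_p\prod_{j\ne p}(1+u_j)$ divided by its $\nu_{o\to p}$-mean. Since $\nu_{o\to p}\bar J_p$ is within $b$ of $\mu^0_o$, this mean is $1+O(L\delta)$. Therefore, modulo constants,
$$
\hat u_p=\bar J_p\sum_{j\ne p}u_j+O(L\delta\,\Sigma).
$$
We square this, sum over $p$, and use Eq. (12) together with $\Sigma^2\le L\sum_j\|u_j\|^2$. The result is
$$
\sum_p\|\hat u_p\|^2_{\bar F_{o\to p}}\le(\theta+CL^4\delta)\sum_j\|u_j\|^2_{\bar F_{j\to o}}
+\sum_{p,i,j\ \text{distinct}}\frac{(\bar J_pu_i)^\top\bar F_{o\to p}\bar J_pu_j}{\zeta_{ij}}+CL^4\mathbf 1_{\rm collision}.\tag{16}
$$
The last term makes this valid at every good node, because the other terms are $O(L^4)$. By Eq. (15), the middle sum, restricted to good nodes, has $P^*$-mean zero.

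To pass between $P^*$ and $\rho$, note that any function $0\le f\le f_{\max}$ satisfies
$$
\big|\sqrt{\langle f\rangle}-\sqrt{\mathbb E^*f}\big|^2\le f_{\max}\sum\big(\sqrt\rho-\sqrt{P^*}\big)^2\le f_{\max}\,\mathrm{KL}(\rho\|P^*).
$$
By Eq. (9), either mean is at most $1+1/L$ times the other, plus $CLf_{\max}b$. We apply this to the two sums of squares in Eq. (16), restricted to good nodes, where $f_{\max}\le CL^2$. The same inequality gives $P^*(\text{collision})\le2\xi_t+Cb$.

Finally, edge reversal gives $q_{t+1}=\langle\sum_p\|u^{t+1}_{o\to p}\|^2_{\bar F_{o\to p}}\rangle$. Nodes that are not good contribute at most $CLb$. At good nodes, $\|u^{t+1}_{o\to p}-\hat u_p\|\le C\varepsilon^{t+1}_{o\to p}$. Equation (13) now gives Eq. (14), since $\theta+C/L\le\theta_1$ for small $b$.

### C. Number of collisions

A collision requires a large perturbation upstream, and Lemma 8 allows us to charge collisions to disjoint upstream sets. We need a measure of size that propagates with factor $\theta_1$ for both weak and strong perturbations. Define
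$$
\phi_e(h)=\min_{h=h'+h''}\big\{L^4\|h'\|^2_{\bar B_e^{-1}}+\operatorname{osc}h''\big\},\qquad \phi^t_e=\phi_e(h^t_e).
$$
Then $\phi_e^t\le C$ and $\phi^t_e\le CL^4\|u^t_e\|^2$. Moreover, $\phi^t_e\ge\delta^2/C$ whenever $\|u^t_e\|>\delta$.

At a good node, take optimal decompositions $h^t_{j\to o}=h'_j+h''_j$. Moving $h'_j$ into $h''_j$ cannot lower the objective. Hence $L^3\|h_j'\|^2\le\operatorname{osc}h'_j$, and so $\|h'_j\|\le CL^{-3}$. Put
$$
f'=\sum_{j\ne p}h'_j,\qquad f''=\sum_{j\ne p}h''_j,\qquad s^2=\sum_{j\ne p}\|h'_j\|^2_{\bar B_{j\to o}^{-1}} .
$$
We have $\|f'\|\le CL^{-2}$ and $\|f'\|\le Ls$. Equation (12) and the Cauchy–Schwarz inequality give $\|\bar J_pf'\|^2_{\bar B^{-1}_{o\to p}}\le\theta s^2$. Since $\|\Phi_p(f')-\bar J_pf'\|\le C\|f'\|^2$, we obtain
$$
\|\Phi_p(f')\|_{\bar B^{-1}_{o\to p}}\le(\sqrt\theta+C/L)\,s .
$$
Lemma 7(b) gives
$$
\operatorname{osc}\big[\Phi_p(f'+f'')-\Phi_p(f')\big]\le\theta\sum_{j\ne p}\operatorname{osc}h''_j .
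$$
We decompose $h^{t+1}_{o\to p}$ accordingly, placing the error of Eq. (13) in its quadratic part. This yields
$$
\phi^{t+1}_{o\to p}\le\theta_1\sum_{j\ne p}\phi^t_{j\to o}+r^{t+1}_{o\to p},\qquad \sum_er^{t+1}_e\le CL^6bN.\tag{17}
$$
Here $r=CL^5\varepsilon^2$ at good nodes and $r=C$ elsewhere. For $t<0$, Eq. (17) holds with $r=0$.

Assume $\xi_t\le A_1^{-k^2}$. Apply Lemma 8 to the collision nodes whose balls of radius $2k$ are trees, designating two edges with $\|u_e^t\|>\delta$ at each. We iterate Eq. (17) $k$ times and sum over $\mathcal S$. At each step, every directed edge is counted at most once. Thus
$$
\xi_t\le b+CL^{10}\big(L^4\theta_1^kq_{t-k}+k\Theta^kL^6b\big).\tag{18}
$$

### D. Proofs of Proposition 4 and Theorem 2

Since $\mathcal Q_T\le1$, we may assume that $b^{1-\epsilon}\Theta^T<1$. We prove by induction that
$$
q_t\le b^{1-\epsilon/2}\Theta^t\qquad(t\le T).\tag{19}
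$$
This is clear for $t\le0$. If it holds up to $t$, then $\xi_t\le L^{10}b^{\epsilon/2}\le A_1^{-k^2}$ for small $b$. Equations (14) and (18) then give
$$
\frac{q_{t+1}}{b^{1-\epsilon/2}\Theta^{t+1}}\le\frac{\theta_1}\Theta+CL^{18}\Big(\frac{\theta_1}\Theta\Big)^k+CL^{20}k\Theta^kb^{\epsilon/2}.
$$
The last two terms vanish as $b\to0$, and they do not depend on $T$. This proves Eq. (19) for all $b\le b_*$, with $b_*$ independent of $T$ and $\mathcal X$.

Let $\hat\mu=\rho(\sigma_o=\cdot\,|V^T)$. By Eq. (9), the chain rule, and Pinsker's inequality, $\langle|\hat\mu-\mu^T_o|^2\rangle\le Cb$. Moreover, $\mu^T_o\propto\mu^0_o\exp(\sum_jh^T_{j\to o})$. Hence
$$
\gamma:=\langle|\hat\mu-\mu^0_o|^2\rangle\le Cb+CLq_T .
$$
By condition 2, any rule of depth $T$ agrees with a function of $V^T$ at all but $bN$ nodes. Condition 3 and the orthogonality of conditional expectation now give
$$
\mathcal E_T\ge\mathcal E_{\rm BP}-\gamma-Cb,\qquad \mathcal A_T\le\mathcal A_{\rm BP}+\sqrt\gamma+Cb .
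$$
For small $b$, a typical instance with $\mathcal C\le2b$ therefore has $\mathcal Q_T\le b^{1-\epsilon}\Theta^T$. Lemma 5 completes the proof of Proposition 4. ∎

For Theorem 2, note that $I(x;G,\sigma|y)$ is the relative entropy with respect to the law under which $x$ and $(G,\sigma)$ are independent given $y$. Under that law, the event in Eq. (6) has probability at most $e^{-bN}$. By data processing, its true probability is at most $[I(x;G,\sigma|y)+\log2]/(bN)$. Hence
$$
\limsup_N\mathbb P(\mathcal Q_T>b^{1-\epsilon}\Theta^T)\le\beta/b\qquad(0<b\le b_*).
$$
For $0<\beta\le b_*$, we apply this to all $b=2^i\beta\le b_*$ and obtain
$$
\limsup_N\mathbb E\mathcal Q_T\le\beta^{1-\epsilon}\Theta^T\Big(1+\sum_{i\ge0}2^{(i+1)(1-\epsilon)-i}\Big)+\frac{2\beta}{b_*}.
$$
This is Eq. (5). The case $\beta>b_*$ is trivial, and $\beta=0$ follows by taking a limit. ∎

### E. Proof of Theorem 1

Labels revealed with probability $\eta$ form an extra annotation of rate at most $\eta\log K$. The accuracy of the depth-$T$ posterior tends to $\mathcal A_{\rm BP}(\eta)$ as $T\to\infty$. This proves the inequality "$\ge$" in Eq. (3).

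For the converse, fix $\eta$ as in Lemma 7(a). Given any extra annotation, reveal the labels of an independent random set of density $\eta$ and include them in $y$. This does not decrease $\mathcal A_T$ and does not increase the rate (1). The new model has $\Lambda<1$. Theorem 2 with $\Theta=1$ and $\epsilon=1/2$ gives
$$
\mathcal A(\beta)\le\mathcal A_{\rm BP}(\eta)+C_\eta\beta^{1/4}.
$$
We let $\beta\to0$, and then $\eta\to0$ through admissible values. ∎

### F. Groups with equal average degrees

In the setting of Corollary 3, the tree carries no information about the labels. The covariance at distance $n\ge1$ is $\mathrm{diag}(\pi)P^n-\pi\pi^\top$. Its norm is comparable to $\lambda^n$, because $P$ is reversible. Hence $\Lambda=c\lambda^2$. Theorem 2 gives part (a) and the lower bound on the depth in part (b).

The matching upper bound is the usual census estimate [5,21]. Reveal labels with probability $\eta=\beta/\log K$. Let $\varphi$ be an eigenvector of $P$ with eigenvalue $\pm\lambda$, mean zero, and variance one under $\pi$. Let $U$ be the sum of $\varphi(\sigma_v)$ over the revealed nodes at distance $T$. Sorting pairs of nodes by their last common ancestor gives
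$$
\big(\mathbb E\,U\varphi(\sigma_o)\big)^2=\eta^2c^T\Lambda^T,\qquad
\mathbb EU^2=\eta c^T\Big(1+\eta\sum_{n=1}^T\Lambda^n\Big).
$$
The reduction in mean squared error is at least $\min_a\pi_a$ times the ratio of these quantities. For $\Lambda>1$, it exceeds a positive constant once $\eta\Lambda^T\ge1$. ∎

## VI. Discussion

We determined the value of annotations with vanishing information rate for fixed-depth algorithms on the sparse SBM. In this limit, the most that they can achieve is also achieved by $K$ hyperedges, each joining a small random sample of one group. These are one-hot hyperedges, as in the Type-2 scotch-taping of Ref. [3]. Hyperedges constructed from $y$ and independent randomness have rate zero, provided that there are $o(N)$ of them and boundedly many at each node. Subject to this restriction, neither uniform hyperedges nor random divisions of a hyperedge allow a fixed-depth network to outperform BP.

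Dependence on the graph does have some value, and $\epsilon$ cannot be set to zero in Eq. (5). In Corollary 3 with $\lambda>0$, let $x_i=\sigma_i$ at nodes of degree $d_0$, and draw the other $x_i$ independently from $\pi$. If such nodes have density $p$, the rate is at most $pH(\pi)$. Their neighbors provide a gain of order $d_0p$ at depth two. The ratio of gain to rate is unbounded as $d_0\to\infty$.

The results require finite alphabets, positive connection rates, and a depth that is fixed as $N\to\infty$. They do not bound global methods such as spectral clustering. They also do not determine the exact positive rate at which arbitrary annotations overcome a hard phase.

## Appendix A: Correlations on the limiting tree

We prove Lemma 7. For a positive matrix $M$, Birkhoff's theorem [22] states that the Lipschitz constant of $f\mapsto\log(Me^f)$ for $\operatorname{osc}$ is
$$
\tau(M)=\tanh\Big(\frac14\max_{a,a',s,s'}\log\frac{M_{as}M_{a's'}}{M_{as'}M_{a's}}\Big).
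$$
In particular, $\tau(M^\top)=\tau(M)$. Let $A$ be a nonzero nonnegative diagonal matrix. By continuity, $f\mapsto\log(MAe^f)$ is $\tau(M)$-Lipschitz, and $\tau(MAM')\le\tau(M)\tau(M')$. This proves part (b), with $\tau_1=\tau(\mathsf c)$.

For a path $v_0,\dots,v_n$, let $A_i$ be diagonal with entries $\pi_aw_{v_i}(a)\prod_jg_{j\to v_i}(a)$, where $j$ runs over the neighbors off the path. Put
$$
M=\mathsf cA_1\mathsf c\cdots A_{n-1}\mathsf c,\qquad \tau_{v_0v_n}=\tau(M),\qquad \tau_{vv}=1 .
$$
The joint posterior of the two end labels is proportional to $A_0MA_n$. The product of the matrices $J$ along the path is $MA_n$ with normalized rows. Hence this product, in either direction, has norm at most $C\tau_{v_0v_n}$ modulo constants. The same bound holds for $|\mathrm{Cov}_{v_0v_n}|$. Define
$$
\psi_n=\mathbb E\sum_{v:\ \mathrm{dist}(o,v)=n}\tau_{ov}^2 .
$$

We use the Mecke formula for Poisson offspring. It evaluates an expected sum over the embeddings of a finite rooted skeleton as follows. One sums over the labels of the skeleton with weight $\prod_v\pi_{\sigma_v}\prod_{uv}c_{\sigma_u\sigma_v}$. One then gives each skeleton node an independent annotation and independent Galton–Watson offspring according to its label.

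The coefficient $\tau$ of an unbranched segment depends only on the data at its interior nodes. Changing the end labels changes the weight of the segment by a bounded factor. Consequently, if the skeleton is divided into unbranched segments of lengths $n_1,n_2,\dots$, then
$$
\mathbb E\sum_{\rm embeddings}\ \prod_{\rm segments}\tau^2\le\prod_i(C\psi_{n_i}).\tag{A1}
$$
In particular, $\psi_{n+m}\le C\psi_n\psi_m$.

We next claim that, for $n\ge1$,
$$
\chi_n\le C\psi_n,\qquad\psi_{n+2}\le C\chi_n.\tag{A2}
$$
The first inequality follows from the covariance bound above. For the second, take a path of length $n+2$ and delete its two end nodes together with their branches. Let $\nu$ be the joint posterior of the ends of the remaining path in the remaining tree. The matrix $M$ of the original path is proportional to $\mathsf c\nu\mathsf c$. This is a rank-one matrix with entries bounded below, plus a term of order $|\mathrm{Cov}|$. Hence $\tau(M)\le C|\mathrm{Cov}|$. In the Mecke formula, summing over the two deleted labels costs at most $(\max c_{aa'})^2$ and leaves the formula for $\chi_n$.

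It follows that $\limsup\psi_n^{1/n}=\Lambda$. By submultiplicativity, $\chi_n\to0$ implies $\Lambda<1$.

*Part (a).* The function $\Psi(\eta)=\mathbb E|\mu_o|^2$ of the revealing probability is nondecreasing. It therefore has a finite derivative almost everywhere. Starting from level $\eta$, reveal each label with a further probability $s$. Given the data at level $\eta$, revealing only $\sigma_v$ increases the conditional mean of $|\mu_o|^2$ by
$$
\sum_{a}\sum_{a':\,\mu_v(a')>0}\frac{\mathrm{Cov}_{ov}(a,a')^2}{\mu_v(a')}\ge|\mathrm{Cov}_{ov}|^2 .
$$
We discard the new labels outside the ball $\mathcal B_n$ of radius $n$, and keep only the event that exactly one node inside is selected. This gives
$$
\Psi(\eta+s(1-\eta))-\Psi(\eta)\ge s\,\mathbb E\Big[(1-s)^{|\mathcal B_n|}\sum_{v\in\mathcal B_n}|\mathrm{Cov}_{ov}|^2\Big].
$$
Letting $s\to0$ and then $n\to\infty$ yields $\sum_n\chi_n\le\Psi'(\eta)<\infty$. Hence $\Lambda<1$.

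*Part (c).* Give a path of length $n$ the weight $z=\theta^{-n}\tau^2$. These weights are submultiplicative, and they are at most one because $\theta>\tau_1$. Let $W=\sum_{v\ne o}z_{ov'}$, where $v'$ is the parent of $v$. We define $F$ and $B$ by iterating Eq. (11), which expresses them as sums over paths. On edges pointing to the root, both have norm at most $C(1+W)$.

Expand $W^p$ as a sum over $p$ marked nodes. Together with the root, they span a skeleton. We divide it into at most $2p$ segments at the marked nodes and branch points. Ignoring segment lengths, there are at most $8^pp!$ shapes, because the $i$th mark can be inserted in at most $8i$ ways. The summand is at most the product, over the segments, of the weight of the segment without its last edge. Equation (A1) and $\sum_n\theta^{-n}\psi_n<\infty$ give $\mathbb EW^p\le C^pp!$.

Thus $W$ has an exponential tail. Since $d\le W$, this proves the claim for incoming edges. Outgoing edges follow by edge reversal. ∎

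## Appendix B: Counting instances with a given cost

We prove Lemma 5. Fix $x$ and $y$. Color the half-edge $(o,j)$ by $(\sigma_e,Z^T_{oj})$. The *type* of a node consists of $(x_o,y_o,\sigma_o)$ and the numbers $n_\alpha$ of its half-edges of each color $\alpha$. There are finitely many colors, and the degrees are at most $\log N$. Hence there are only $e^{o(N)}$ empirical distributions of types. Each of them determines $\mathcal C$.

Fix one such distribution. The number of assignments of types to nodes that are compatible with $(x,y)$ is at most $\exp[NH(\text{type}|x_o,y_o)]$. Because the neighbors are randomly ordered,
$$
H(\text{type}|x_o,y_o)=H(\mathbf s,V^T|x_o,y_o)-\Big\langle\log\frac{d!}{\prod_\alpha n_\alpha!}\Big\rangle .
$$
Let $N_\alpha=N\bar d\rho_e(\alpha)$ be the total number of half-edges of color $\alpha$. Each half-edge must be paired with one of the reversed color. By Stirling's formula, there are at most $N^{O(1)}\prod_\alpha(N_\alpha/e)^{N_\alpha/2}$ such pairings. Each simple graph with the assigned types arises from $\prod_v\prod_\alpha n_\alpha(v)!$ of them. Thus $N^{-1}$ times the logarithm of the number of pairs $(G,\sigma)$ is at most
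$$
H(\mathbf s,V^T|x_o,y_o)-\langle\log d!\rangle+\frac{\bar d}2\log\frac{N\bar d}e-\frac{\bar d}2H_e(\sigma_e,Z^T)+o(1).\tag{B1}
$$

For a typical instance,
$$
\frac1N\log\mathbb P(G,\sigma|y)=H(y_o)+\big\langle\log[\pi_{\sigma_o}\omega(y_o|\sigma_o)]\big\rangle+\frac12\Big\langle\sum_j\log\frac{c_{\sigma_o\sigma_j}}N\Big\rangle-\frac c2+o(1).\tag{B2}
$$
We also have $\bar d=c+o(1)$, $\langle c_{\sigma_o}\rangle=c+o(1)$, and
$$
\bar dH_e(\sigma_e)=-\Big\langle\sum_j\log\frac{\pi_{\sigma_o}c_{\sigma_o\sigma_j}\pi_{\sigma_j}}c\Big\rangle+o(1).
$$
Therefore the sum of Eqs. (B1) and (B2) is $-\mathcal C+o(1)$. Summing over the distributions with $\mathcal C>2b$ proves the lemma. ∎

## Appendix C: Derivation of the message-passing equation

We prove Lemma 6. On an edge $(o,j)$, write $Y=Y^t_{j\to o}$, $\tilde Y=Y^t_{o\to j}$, and $Z=Z^{t-1}_{oj}$. Let $\mathbf Y$ denote all incoming messages of round $t$, and let $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_d)$. Define
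$$
\begin{aligned}
\mathsf a_t&=\bar d\,H_e(Y|\tilde Y,Z,\sigma_e)-H(\mathbf Y|\mathbf s,V^{t-1}),\\
\mathsf b_t&=\bar d\,I_e(Y;\tilde Y|Z,\sigma_e),\\
\mathsf m_t&=\bar d\,I_e(\tilde Y;\sigma_j|Z,\sigma_o)=\bar d\,I_e(Y;\sigma_o|Z,\sigma_j).
\end{aligned}
$$
The last equality is edge reversal.

We repeatedly use Gibbs' inequality in the following form. The conditional entropy of a list indexed by the neighbors is at most its cross entropy against a product of conditional edge laws. In particular, $\mathsf a_t\ge0$, because $V^{t-1}$ determines $\tilde Y$ and $Z$ on every edge.

Let $\mathcal C_t$ be Eq. (7) with $T$ replaced by $t$. Before any message is sent, $\mathcal C_{-D}$ is the relative entropy between the laws of $(\mathbf s,x_o)$ under $\rho$ and $P^*$. The chain rule and edge reversal give
$$
\mathcal C_t-\mathcal C_{t-1}=\frac{\bar d}2H_e(Y,\tilde Y|Z,\sigma_e)-H(\mathbf Y|\mathbf s,V^{t-1})=\mathsf a_t+\frac12\mathsf b_t.\tag{C1}
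$$

The quantity $\mathsf m_t$ measures how much a message depends on the label of its receiver. It does not appear in Eq. (C1), so we control it through
$$
\Gamma_t=\bar d\,H_e(\sigma_j|\sigma_o,Z^t)-H(\boldsymbol\sigma|\sigma_o,V^t)\ge0 .
$$
In round $t$, the first term decreases by $\mathsf m_t+\bar d\,I_e(\sigma_j;Y|\tilde Y,Z,\sigma_o)$. The entropy $H(\boldsymbol\sigma|\sigma_o,V^t)$ decreases by
$$
H(\mathbf Y|\sigma_o,V^{t-1})-H(\mathbf Y|\mathbf s,V^{t-1})\le\bar d\,I_e(\sigma_j;Y|\tilde Y,Z,\sigma_o)+\mathsf a_t ,
$$
where we applied Gibbs' inequality to the first entropy. Hence $\Gamma_t-\Gamma_{t-1}\le\mathsf a_t-\mathsf m_t$.

Under $P_\star$, the neighbor labels are independent given $(\sigma_o,y_o,d)$. Thus $\Gamma_{-D}$ is at most the conditional relative entropy of $\boldsymbol\sigma$ given $(\sigma_o,V^{-D})$, which is at most $\mathcal C_{-D}$. Summing over the rounds gives
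$$
\sum_t\mathsf m_t\le\mathcal C_{-D}+\sum_t\mathsf a_t.\tag{C2}
$$

By the chain rule,
$$
\begin{aligned}
\mathrm{KL}(\rho\|P^*)&=\mathcal C_{-D}+\sum_t(\mathsf a_t+\mathsf b_t+\mathsf m_t)+o(1),\\
\bar d\,\mathrm{KL}(\rho_e\|P^\dagger)&=\sum_t(\mathsf b_t+2\mathsf m_t)+o(1).
\end{aligned}
$$
The $o(1)$ terms arise from using limiting laws for $\sigma_e$ and for the rounds $t\le0$. They vanish because the law of $(\sigma_e,Z^0)$ converges on a finite alphabet, and every value that occurs has positive limiting probability. Indeed, that value also occurs on the universal cover of $G$, and all $c_{aa'}$ are positive. By Eqs. (C1) and (C2), both right-hand sides are at most $2\mathcal C+o(1)$. This proves Eq. (9).

For Eq. (10), let $t\ge0$ and $d\le\Delta$. The pair $(Z^t_{op},Y^{t+1}_{o\to p})$ is equivalent to $V^t$, up to the order of the other neighbors. Hence the $\rho_e$-posterior of $(\sigma_o,\sigma_p)$ given this pair equals the $\rho$-posterior given $V^t$. The corresponding posteriors under $P^*$ and $P^\dagger$ are proportional to $f(a)\,c_{aa'}\pi_{a'}\ell^t_{p\to o}(a')$, with
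$$
f=\pi w_o\prod_{j\ne p}g^t_{j\to o}\qquad\text{and}\qquad f=\pi\ell^{t+1}_{o\to p},
$$
respectively. We compare each of them with the common empirical posterior, using Eq. (9), the chain rule, and Pinsker's inequality. Their squared total variation distance, summed over $p$ and restricted to $d\le L$, has mean at most $CL(\mathcal C+o(1))$.

Finally, the map on probability matrices
$$
\nu\longmapsto\Big(\log\sum_{a,a'}c_{sa}\frac{\nu(a,a')}{c_{aa'}}\Big)_{s=1}^K\tag{C3}
$$
is Lipschitz, because $\mathsf c$ is positive. Up to constants, it sends the two posteriors to $\log\hat g^t_{o\to p}$ and $\log g^{t+1}_{o\to p}$. This proves Eq. (10). ∎

## Appendix D: Small sets of nodes

We prove Lemma 8. Put $m=32k^2$ and $c_+=\max c_{aa'}$. When $s/N$ is small, the expected number of sets of $s$ nodes that span more than $(1+1/m)s$ edges is at most
$$
\Big(\frac{eN}s\Big)^s\Big(\frac{ec_+s}{2N}\Big)^{(1+1/m)s}\le\big[A_0(s/N)^{1/m}\big]^s ,
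$$
where $A_0$ is large and depends only on $c_+$. The sum over $s\le(2A_0)^{-m}N$ tends to zero. We assume that no such set exists. We choose $A_1$ so that $4kA_1^{-k^2}\le(2A_0)^{-m}$ for all $k\ge1$.

We may assume that $X$ is nonempty. Let $G'$ be the union of $X$ and all paths of length at most $2k$ between distinct nodes of $X$. We build $G'$ from the edgeless graph on $X$ by adding *ears*. An ear is a path of length at most $2k$ whose ends are already present and whose edges and interior nodes are new.

Each ear increases the number of edges minus the number of nodes by one. After $2|X|$ ears, there would be at most $4k|X|$ nodes and an excess of $|X|>4k|X|/m$ edges, which is impossible. Hence $G'$ has at most $4k|X|$ nodes.

Applying the edge bound to each component, we can delete at most $4k|X|/m$ edges so that every component has at most one cycle. We orient the remaining edges so that each node has at most one outgoing arrow. Call $v\in X$ *spoiled* if it can be reached from an endpoint of a deleted edge by following fewer than $2k$ arrows. The number of spoiled nodes is at most
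$$
2\cdot2k\cdot\frac{4k|X|}m=\frac{|X|}2 .
$$
At each unspoiled $v$, choose a designated edge whose underlying edge is not the outgoing arrow of $v$. These edges form $\mathcal S$.

Suppose that two distinct non-backtracking walks of $i+1\le k+1$ edges have the same first edge and end in $\mathcal S$, at nodes $v$ and $v'$. Both lie in the ball of radius $2k$ around $v$, which is a tree. Their parts after the point of separation form a path from $v$ to $v'\ne v$ of length at most $2k$. This path lies in $G'$, and its first and last edges are the chosen edges at $v$ and $v'$.

Follow the path from $v$. Until a deleted edge is met, every arrow points back toward $v$, because each node has at most one outgoing arrow. If a deleted edge is met, then $v$ is spoiled. Otherwise, the last edge is the outgoing arrow of $v'$. Both cases contradict the choice of $\mathcal S$. ∎
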